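# The Price of Universality in the Strong Converse for Remote Lossy Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Joudeh characterized the exponent at which the probability of correct reconstruction vanishes in remote lossy source coding at small rates. Their code is designed for a known source. We ask how much of the optimal probability one code can retain over a class of finite-alphabet memoryless sources. With a randomized encoder, the exponent is always retained. Our sharp results concern uniformly regular classes, in which the optimizer is nondegenerate, the distortion remains random given the observation, and the exponent has slope $-\rho\in(-1,0)$ in the rate. For these classes we characterize, up to constant factors, all the probabilities that one code can attain simultaneously. For smooth families of constant rank, a loss by a factor $n^{-\kappa}$ is attainable for every source and unavoidable for most. Here $2\kappa=\rho k_{\rm d}+(1-\rho)k_{\rm e}$, where $k_{\rm d}$ and $k_{\rm e}$ are the dimensions of what the decoder and the encoder must guess.

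## I. Introduction

In remote lossy source coding, an encoder sees a noisy observation $Y^n$ of a memoryless source $X^n$ and describes it at rate $R$. The decoder must reproduce $X^n$ within distortion $\Delta$. Dobrushin and Tsybakov [2] found the rate-distortion function, Weissman and Merhav [3] the error exponent, and Kostina and Verdú [4] the dispersion. Below the rate-distortion function, the probability of correct reconstruction vanishes exponentially, and Wu and Joudeh [1] determined the exponent. Their result contains the exponent of Kang, Cao and Liu [5] for deception in biometric authentication. Exact strong converse exponents are now also known for Wyner–Ziv coding [6] and the information bottleneck [7].

The scheme in [1] selects its conditional types using the law $P_{XY}$. This dependence is hard to remove, because $P_{X|Y}$ cannot be learned from $Y^n$. Dembo and Weissman [8] studied the resulting excess in average distortion. Weissman [9], the closest earlier work, characterized the error exponents that one code can attain simultaneously over a class of noisy sources. We know of no corresponding study of the strong converse.

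In this work, we determine how far the result of [1] can be made universal. The exponent survives, by a short argument. The real cost is polynomial in $n$, and for regular instances we find it up to constant factors. A universal code has two budgets. The decoder divides its codewords among the possible reconstruction distributions, and the encoder divides its observations among the possible test channels. If an instance receives shares $u$ and $v$ of these budgets, it retains a fraction of order $u^{\rho}v^{1-\rho}$ of its optimal probability. No code does better.

For smooth families, this yields a lower bound on the loss of the kind proved by Rissanen [10], together with a matching code. The coefficient is not half the number of unknown parameters. For example, near a regular binary source with full supports and Hamming distortion, there are three unknown parameters and the loss is a factor $n^{-1/2}$.

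Several ingredients come from earlier work. The formulation "for most parameters" is Rissanen's [10]. Kontoyiannis and Zhang [11] developed mixture codebooks and a correspondence between lossy codes and measures. Our tilted representation has the form used by Arimoto [12], and the threshold estimate in the converse follows [13, Lemma 47]. Polynomial corrections for a known model appear in [14] for the channel coding strong converse and in [15] for direct lossy compression. We need such a correction only as a benchmark.

All alphabets are finite and logarithms are natural. We write $\|\cdot\|$ for the $\ell_1$ norm and $\langle T,f\rangle=\sum T f$. The type of $\boldsymbol y$ is $\hat P_{\boldsymbol y}$, and $\mathcal T_n(P)$ is a type class. A joint pmf $T$ on $\mathcal Y\times\hat{\mathcal X}$ has marginals $T_Y,T_{\hat X}$ and mutual information $I(T)$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

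## II. Problem Setup and Main Results

Fix a rate $R>0$ and alphabets $\mathcal Y,\hat{\mathcal X}$ of sizes $J,K$. An *instance* is a triple $\theta=(P_{XY},d,\Delta)$ with $d:\mathcal X\times\hat{\mathcal X}\to[0,1]$. The alphabet $\mathcal X$ may depend on $\theta$.

A *code* is a map $\varphi:\mathcal Y^n\to\hat{\mathcal X}^n$ taking at most $e^{nR}$ values. A *randomized code* is a random such map, independent of the source. This includes shared randomness. For $(X^n,Y^n)\sim P_{XY}^n$ and per-letter distortion $\bar d$, define

$$
p(\varphi,\theta)=\mathbb P\{\bar d(X^n,\varphi(Y^n))\le\Delta\},\qquad p_{\rm c}(n,\theta)=\max_\varphi p(\varphi,\theta).
$$

By [1, Theorem 1], for $\Delta$ at least the smallest attainable mean distortion $\Delta_{\min}$, the exponent of $p_{\rm c}$ is

$$
\min_{Q:\ \mathbb E_Q d(X,\hat X)\le\Delta}\ D(Q_{XY}\|P_{XY})+I_Q(X;\hat X|Y)+|I_Q(Y;\hat X)-R|^+ . \tag{1}
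$$

Our interest is in the retained fraction $\Gamma(\varphi,\theta)=p(\varphi,\theta)/p_{\rm c}(n,\theta)$.

For $\lambda>0$, let

$$
G(y,\hat x)=\sum_xP_{XY}(x,y)e^{-\lambda d(x,\hat x)},\qquad V(x|y,\hat x)=\frac{P_{XY}(x,y)e^{-\lambda d(x,\hat x)}}{G(y,\hat x)}.
$$

Let $m(y,\hat x)$ and $\sigma^2(y,\hat x)$ be the mean and variance of $d(X,\hat x)$ under $V(\cdot|y,\hat x)$.

**Definition 1.** An instance is *regular* if there are $\lambda,\Lambda>0$, $\rho\in(0,1)$, a pmf $q$ with support $\mathcal S\subseteq\hat{\mathcal X}$, and a positive matrix $W$ such that the following hold, with $Q(y,\hat x)=q(\hat x)W(y|\hat x)$.

- **(R1)** $G(y,\hat x)=\Lambda\,Q_Y(y)^{1-\rho}W(y|\hat x)^\rho$ for all $y,\hat x$. The row sum $\sum_yW(y|\hat x)$ equals 1 for $\hat x\in\mathcal S$ and is below 1 otherwise.
- **(R2)** $I(Q)=R$ and $\langle Q,m\rangle=\Delta$.
- **(R3)** $\langle Q,\sigma^2\rangle>0$.
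- **(R4)** The vectors $w_{\hat x}=\big(W(\cdot|\hat x),\ \sum_yW(y|\hat x)m(y,\hat x)\big)$, $\hat x\in\mathcal S$, are linearly independent.

It is *$\delta$-regular* if each of the following is at least $\delta$: the numbers $\lambda$, $1/\lambda$, $\rho$, $1-\rho$ and $\langle Q,\sigma^2\rangle$; the entries of $W$; the positive entries of $q$; the deficits of the row sums outside $\mathcal S$; and the least singular value in (R4).

Every regular instance is $\delta$-regular for some $\delta>0$. We fix one choice of the parameters for each instance.

Conditions (R1) and (R2) are the optimality conditions for (1), with strict slack on unused letters. The multiplier $\rho$ of the rate is the negative slope of the exponent. Condition (R3) says that the observation leaves the distortion random, and (R4) excludes flat directions. Substituting the joint law $QV$ into (1) gives

$$
E_\theta=-\ln\Lambda-\lambda\Delta-\rho R .
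$$

### A. Main Results

We begin with an easy observation, which needs no regularity.

**Proposition 1.** Let $N=(n+1)^{JK}\le e^{nR}$. There is a code with a randomized encoder, depending only on $n,R,\mathcal Y,\hat{\mathcal X}$, such that $p(\varphi,\theta)\ge p_{\rm c}(n,\theta)/(4N^2)$ for every instance.

*Proof.* Let $\mu(T)$ be the probability that $(\boldsymbol y,\varphi(\boldsymbol y))$ has joint type $T$ when $\boldsymbol y$ is uniform on $\mathcal T_n(T_Y)$. Then $p(\varphi,\theta)$ is a combination of the $\mu(T)$ with nonnegative coefficients that do not depend on $\varphi$.

Let $\pi_T$ be the fraction of $\mathcal T_n(T_Y)$ having joint type $T$ with a fixed word of type $T_{\hat X}$. Every code has $\mu(T)\le\min\{1,e^{nR}\pi_T\}$. By random selection, some $M=\lfloor e^{nR}/N\rfloor$ words cover in this way a fraction at least

$$
1-(1-\pi_T)^M\ge\frac1{4N}\min\{1,e^{nR}\pi_T\}.
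$$

Take the union of these codebooks over $T$. The encoder draws $T$ uniformly among the joint types with $T_Y=\hat P_{\boldsymbol y}$, and sends a covering word if there is one. This costs at most another factor $N$. ∎

To state the sharp result, write $\lfloor P\rfloor_n$ for the integer vector $\lfloor\sqrt n\,P\rfloor$. An *allocation* consists of nonnegative numbers $u(\beta)$ and $v(\alpha|\eta)$, indexed by $\beta\in\mathbb Z^{K}$, $\alpha\in\mathbb Z^{JK}$ and $\eta\in\mathbb Z^{J}$, such that

$$
\sum_\beta u(\beta)\le1,\qquad \sum_\alpha v(\alpha|\eta)\le1\quad\text{for every }\eta .
$$

The shares of a regular instance are

$$
u_\theta=u(\lfloor q\rfloor_n),\qquad v_\theta=v(\lfloor Q\rfloor_n\,|\,\lfloor Q_Y\rfloor_n).
$$

**Theorem 1.** There are $c,C,n_0>0$, depending only on $\delta,R,J,K$, such that the following hold for $n\ge n_0$.

(a) For every allocation there is a deterministic code such that, for all $\delta$-regular $\theta$,

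$$
p(\varphi,\theta)\ge c\,u_\theta^{\rho}\,v_\theta^{1-\rho}\,n^{-(1+\rho)/2}e^{-nE_\theta}.
$$

(b) For every randomized code there is an allocation such that, for all $\delta$-regular $\theta$,

$$
p(\varphi,\theta)\le C\,u_\theta^{\rho}\,v_\theta^{1-\rho}\,n^{-(1+\rho)/2}e^{-nE_\theta}.
$$

In both parts, $\rho$ is the multiplier of $\theta$.

*Proof.* See Sections III and IV. ∎

Giving both budgets to one instance shows that $p_{\rm c}(n,\theta)\asymp n^{-(1+\rho)/2}e^{-nE_\theta}$. Thus $E_\theta$ is the exponent. Theorem 1 therefore says that, up to constants, the best attainable functions $\theta\mapsto\Gamma(\varphi,\theta)$ are exactly those of the form $u_\theta^\rho v_\theta^{1-\rho}$.

**Theorem 2.** Let $\theta_t$, for $t$ in an open set $\mathcal O\subseteq\mathbb R^k$, be $\delta$-regular instances on a common alphabet $\mathcal X$, with $(\theta_t,\rho,Q)$ continuously differentiable in $t$. Suppose that the Jacobians of $Q$, $Q_Y$ and $q$ have constant ranks $r$, $r_Y$ and $k_{\rm d}$. Put $k_{\rm e}=r-r_Y$ and

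$$
\kappa(t)=\tfrac12\big[\rho\,k_{\rm d}+(1-\rho)\,k_{\rm e}\big]. \tag{2}
$$

For each compact $\Theta\subset\mathcal O$ there are $c,C>0$ such that, for all large $n$:

(a) some deterministic code has $\Gamma(\varphi,\theta_t)\ge c\,n^{-\kappa(t)}$ for all $t\in\Theta$;

(b) every randomized code has $\displaystyle\int_\Theta n^{\kappa(t)}\,\Gamma(\varphi,\theta_t)\,dt\le C$.

*Proof.* See Section V-A. ∎

By (b), a code can exceed $A\,n^{-\kappa(t)}$ only on a set of volume at most $C/A$. The decoder pays for the dimension of the optimal reconstruction distribution. The encoder pays for the dimension of $Q$ that remains once $Q_Y$ is given.

We next evaluate the price when the whole source law is unknown. Let

$$
\kappa^*(\rho)=\tfrac12\big[\rho(K-1)+(1-\rho)\big(J(K-1)-1\big)\big].
$$

**Theorem 3.**

(a) For each $\delta>0$ and all large $n$, one deterministic code has $\Gamma(\varphi,\theta)\ge c\,n^{-\kappa^*(\rho)}$ for all $\delta$-regular instances, where $c=c(\delta,R,J,K)>0$.

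(b) Let $\mathcal X=\hat{\mathcal X}$, let $d$ be the Hamming distortion, and fix $\Delta$. Suppose that $P^0_{XY}$ is regular, and that both $P^0_{XY}$ and its $q$ have full support. Then $P^0_{XY}$ has an open neighborhood $\mathcal O$ of $\delta$-regular sources, for some $\delta>0$, with the following property. For all randomized codes $\varphi_n$ and all $A_n\to\infty$,

$$
\operatorname{vol}\big\{P_{XY}\in\mathcal O:\ \Gamma(\varphi_n,\theta)\ge A_n\,n^{-\kappa^*(\rho)}\big\}\to0 .
$$

(c) If $J\ge K\ge2$ and $R<\ln K$, there are instances as in (b) with $\Delta>\Delta_{\min}$ and with $R$ below the rate-distortion function.

*Proof.* See Section V-B. ∎

The code in (a) does not know $\mathcal X$, $P_{XY}$, $d$ or $\Delta$. In the setting of (b), knowing everything except $P_{XY}$ does not improve the order of the loss for most sources. For $J=K=2$ we have $\kappa^*=1/2$. For $J=3$ and $K=2$ we have $\kappa^*=1-\rho/2$.

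## III. Achievability

In this section and the next, all instances are $\delta$-regular and $n$ is large. The constants $c,C$ may change between lines and depend only on $\delta,R,J,K$. We first collect the tools used in both directions.

Put $\imath(y,\hat x)=\ln\big(W(y|\hat x)/Q_Y(y)\big)$. For a pair $(\boldsymbol y,\hat{\boldsymbol x})$ of joint type $T$, define

$$
s(T)=n\langle T,\imath\rangle-nR,\qquad \psi(T)=\mathbb E\big[e^{\lambda(S-n\Delta)}\mathbf 1\{S\le n\Delta\}\big],
$$

where $S=\sum_i d(X_i,\hat x_i)$ and the $X_i\sim V(\cdot|y_i,\hat x_i)$ are independent. Let $T^{\boldsymbol y}$ be the joint type of $(\boldsymbol y,\varphi(\boldsymbol y))$. Since $P_{XY}=e^{\lambda d}GV$ and $G=\Lambda Q_Ye^{\rho\imath}$, every deterministic code satisfies

$$
e^{nE_\theta}p(\varphi,\theta)=\sum_{\boldsymbol y}Q_Y^n(\boldsymbol y)\,e^{\rho s(T^{\boldsymbol y})}\,\psi(T^{\boldsymbol y}). \tag{3}
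$$

The function $\imath$ is uniformly bounded. Moreover,

$$
\mathbb E_Q\operatorname{Var}(\imath\,|\,Y)\ge c,\qquad \mathbb E_Q\operatorname{Var}(\imath\,|\,\hat X)\ge c. \tag{4}
$$

Indeed, either quantity vanishes only for a product pmf. Our $Q$ lies in a compact set of pmfs with $I(Q)=R>0$ and with positive entries at least $\delta^2$.

**Lemma 1.** Let the pairs $(\xi_i,\zeta_i)\in\mathbb R\times\mathbb R^k$, $i\le n$, be independent and bounded by $B$, with $\sum_i\operatorname{Var}\xi_i\ge bn$. Put $S=\sum_i\xi_i$ and $Z=n^{-1/2}\|\sum_i(\zeta_i-\mathbb E\zeta_i)\|$. For large $n$, with constants depending on $B,b,k$:

(i) $\mathbb P\{t\le S\le t+1,\ Z\ge z\}\le Cn^{-1/2}e^{-cz^2}$ for all real $t$ and all $z\ge0$.

(ii) For each $L$ there is $L'$ such that $\mathbb P\{t\le S\le t+L',\ Z\le L'\}\ge n^{-1/2}$ whenever $|t-\mathbb ES|\le L\sqrt n$.

*Proof.* Split the indices into two sets, each carrying variance at least $bn/3$. If $Z\ge z$, the centered $\zeta$-sum over one of the sets has norm at least $z\sqrt n/2$. By Hoeffding's inequality, this has probability at most $Ce^{-cz^2}$. Condition on that set. By the Berry–Esseen theorem for the other set, $S$ falls in a given unit interval with probability at most $C/\sqrt n$. This proves (i).

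For (ii), the Berry–Esseen theorem gives a constant $\ell$ with $\mathbb P\{t\le S\le t+\ell\}\ge2/\sqrt n$. By (i), the part of this event on which $Z>L'$ has probability at most $1/\sqrt n$ for a large enough $L'\ge\ell$. ∎

By (R2), (R3) and Lemma 1(ii), for each fixed $L$,

$$
\|T-Q\|\le L/\sqrt n\quad\Longrightarrow\quad\psi(T)\ge c_L/\sqrt n . \tag{5}
$$

We also use a comparison. Let $P,P'$ have the same support, with positive entries at least $\delta^2$. Let $T$ be a type on that support within $O(n^{-1/2})$ of both. Then

$$
n\langle T,\ln P-\ln P'\rangle=nD(T\|P')-nD(T\|P)=O(1). \tag{6}
$$

### A. Coding Scheme

Call $(\alpha,\eta,\beta)=(\lfloor Q\rfloor_n,\lfloor Q_Y\rfloor_n,\lfloor q\rfloor_n)$ the *cell* of an instance. Only polynomially many cells are occupied by $\delta$-regular instances. Average the given allocation with the one that is uniform over the occupied values. This at most halves each share, so we may assume that all shares are at least $n^{-C}$.

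Choose a representative instance in each occupied cell $a$, and mark its data by a subscript $a$. For each occupied $\beta$, choose a pmf $q^\beta$ belonging to an instance with that value of $\beta$. For large $n$, instances with the same $\beta$ have the same support $\mathcal S$.

For each occupied $\beta$, draw a subcodebook of $\lfloor u(\beta)e^{nR}\rfloor$ independent words from $(q^\beta)^n$. The total size is at most $e^{nR}$. Define

$$
\mathcal B_a=\{\boldsymbol y:\|\hat P_{\boldsymbol y}-Q_{a,Y}\|\le L_1/\sqrt n\},\qquad \gamma_a=\ln\frac{u_a}{\epsilon\,v_a\sqrt n}.
$$

Here $L_1$ is large enough that $Q_{a,Y}^n(\mathcal B_a)\ge1/2$, and $\epsilon>0$ is a constant chosen below. Note that $|\gamma_a|=O(\ln n)$.

A word in the subcodebook of cell $a$ is an *$a$-match* for $\boldsymbol y\in\mathcal B_a$ if their joint type $T$ satisfies

$$
\|T-Q_a\|\le(L_1+L_2)/\sqrt n,\qquad \gamma_a\le s_a(T)\le\gamma_a+L_2, \tag{7}
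$$

where $L_2$ is also chosen below. If exactly one codeword index is a match of any kind for $\boldsymbol y$, the encoder sends that index. Otherwise it sends a fixed index.

### B. Probability Analysis

Fix $\boldsymbol y\in\mathcal B_a$, and first draw $\hat{\boldsymbol x}$ from $Q_{a,\hat X|Y}^n(\cdot|\boldsymbol y)$. Then $s_a$ has mean $O(\sqrt n)$ and, by (4), variance at least $cn$. The mean joint type is within $L_1/\sqrt n$ of $Q_a$. Lemma 1 therefore gives an $L_2$ for which (7) has probability $\asymp n^{-1/2}$.

On the event (7), the comparison (6) gives

$$
(q^\beta)^n(\hat{\boldsymbol x})\asymp q_a^n(\hat{\boldsymbol x})=e^{-nR-s_a(T)}\,Q_{a,\hat X|Y}^n(\hat{\boldsymbol x}|\boldsymbol y).
$$

Hence the expected number of $a$-matches for $\boldsymbol y$ is

$$
\asymp u_a\,n^{-1/2}e^{-\gamma_a}=\epsilon\,v_a, \tag{8}
$$

with implied constants independent of $\epsilon$.

For a given $\boldsymbol y$, the condition $\boldsymbol y\in\mathcal B_a$ leaves $O(1)$ choices of $\eta$. Each $\alpha$ leaves $O(1)$ choices of $\beta$. Thus $\sum_{a:\boldsymbol y\in\mathcal B_a}v_a\le C$. We fix $\epsilon$ so that the expected total number of matches is at most $1/2$.

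Let $N_a$ be the $Q_{a,Y}^n$-probability of the set of $\boldsymbol y\in\mathcal B_a$ that have exactly one matching index, this index being an $a$-match. Given that one index is an $a$-match, independence shows that no other index matches with probability at least $1/2$. So (8) yields $\mathbb EN_a\ge c\,v_a$.

We need one codebook that works for all cells. Suppose that $\hat{\boldsymbol x}$ is an $a'$-match for $\boldsymbol y\in\mathcal B_a$. By (6) and (7),

$$
Q_{a,Y}^n(\boldsymbol y)\asymp Q_{a',Y}^n(\boldsymbol y)\le n^Ce^{-nR}\,W_{a'}^n(\boldsymbol y|\hat{\boldsymbol x}).
$$

Summing over $\boldsymbol y$ and $a'$ shows that replacing one codeword changes $N_a$ by at most $n^Ce^{-nR}$. The Efron–Stein inequality gives $\operatorname{Var}N_a\le n^Ce^{-nR}$. Since $v_a\ge n^{-C}$, Chebyshev's inequality and a union bound produce a codebook with $N_a\ge c\,v_a$ for every $a$.

Finally, let $\theta$ be any $\delta$-regular instance in cell $a$, and let $\boldsymbol y$ be counted in $N_a$. Then $T^{\boldsymbol y}$ is supported on $\mathcal Y\times\mathcal S$ and lies within $O(n^{-1/2})$ of $Q$. Applying (6) to the joint pmfs and to both marginals gives

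$$
Q_Y^n(\boldsymbol y)\asymp Q_{a,Y}^n(\boldsymbol y),\qquad s(T^{\boldsymbol y})=s_a(T^{\boldsymbol y})+O(1).
$$

It now follows from (3), (5) and (7) that

$$
e^{nE_\theta}p(\varphi,\theta)\ge c\,v_a\,e^{\rho\gamma_a}\,n^{-1/2}\ge c\,u_\theta^\rho\,v_\theta^{1-\rho}\,n^{-(1+\rho)/2}.
$$

This proves Theorem 1(a).

## IV. Converse

The main difficulty is to extract the allocation from the code alone, with no reference to an instance. We do so by smoothing two histograms, one of codeword types and one of joint types. The smoothing kernel has exponential tails, whereas types far from $Q$ contribute to (3) with Gaussian tails.

It suffices to treat deterministic codes. For a randomized code, average the allocations and use Hölder's inequality $\mathbb E[u^\rho v^{1-\rho}]\le(\mathbb Eu)^\rho(\mathbb Ev)^{1-\rho}$.

Let $\mathcal C$ be the range of $\varphi$, and let $\mu(T)$ be as in the proof of Proposition 1. Define

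$$
u(\beta)=c_0\,e^{-nR}\sum_{\hat{\boldsymbol x}\in\mathcal C}e^{-\|\sqrt n\hat P_{\hat{\boldsymbol x}}-\beta\|},
$$

$$
v(\alpha|\eta)=c_0\,n^{-(J-1)/2}\sum_T\mu(T)\,e^{-\|\sqrt nT-\alpha\|-\|\sqrt nT_Y-\eta\|}.
$$

For a small constant $c_0$, this is an allocation. Indeed, $|\mathcal C|\le e^{nR}$, the sum of each kernel over $\beta$ or $\alpha$ is bounded, the $\mu(T)$ with a given $T_Y$ sum to 1, and

$$
\sum_{\text{types }P}e^{-\|\sqrt nP-\eta\|}\le Cn^{(J-1)/2}.
$$

Now fix $\theta$. For every integer $j\ge1$, the definitions give

$$
\big|\{\hat{\boldsymbol x}\in\mathcal C:\sqrt n\|\hat P_{\hat{\boldsymbol x}}-q\|<j\}\big|\le Ce^{j}e^{nR}u_\theta, \tag{9}
$$

$$
n^{-(J-1)/2}\sum_{T:\ \sqrt n\|T-Q\|<j}\mu(T)\le Ce^{2j}v_\theta . \tag{10}
$$

Let $\tilde W$ be $W$ with its rows normalized. We measure the deviation of a joint type $T$ by four quantities:

$$
z_1=\sqrt n\,\|T_Y-Q_Y\|,\qquad z_2=\sqrt n\,T_{\hat X}(\mathcal S^c),
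$$

$$
z_3=\sqrt n\,\|T-T_{\hat X}\tilde W\|,\qquad z_4=\sqrt n\,|\langle T,m\rangle-\Delta|,
$$

where $T_{\hat X}\tilde W$ denotes a joint pmf. With $z=\max_iz_i$, we claim that

$$
\sqrt n\,\|T-Q\|\le Cz. \tag{11}
$$

To see this, let $t$ be the restriction of $T_{\hat X}$ to $\mathcal S$. Then $T=tW+O(z/\sqrt n)$. Taking the $Y$-marginal and the average of $m$ gives

$$
\sum_{\hat x\in\mathcal S}\big(t(\hat x)-q(\hat x)\big)w_{\hat x}=O(z/\sqrt n).
$$

By (R4), $t-q=O(z/\sqrt n)$, and (11) follows.

Partition $\mathcal Y^n$ into the shells $j-1\le\sqrt n\|T^{\boldsymbol y}-Q\|<j$. Partition each shell into four pieces according to which $z_i$ is largest. Fix a piece $\mathcal A$ of shell $j$, and let $h_i$ be the minimum of $z_i$ on it. By (11), $\max_ih_i\ge c(j-1)$. Define

$$
A=Q_Y^n(\mathcal A),\qquad B=\sup_t\sum_{\boldsymbol y\in\mathcal A:\ t\le s(T^{\boldsymbol y})\le t+1}Q_Y^n(\boldsymbol y)\,e^{s(T^{\boldsymbol y})}.
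$$

Split the following sum at $s=\gamma$, and cut the upper part into unit intervals. With $e^\gamma=B/A$,

$$
\sum_{\boldsymbol y\in\mathcal A}Q_Y^n(\boldsymbol y)e^{\rho s(T^{\boldsymbol y})}\le e^{\rho\gamma}A+Ce^{-(1-\rho)\gamma}B\le CA^{1-\rho}B^\rho. \tag{12}
$$

It remains to bound $A$, $B$ and $\psi$.

*Bound on $A$.* Every type $P$ satisfies

$$
Q_Y^n(\mathcal T_n(P))\le Cn^{-(J-1)/2}e^{-cn\|P-Q_Y\|^2}.
$$

If all entries of $P$ are at least $\delta/2$, this follows from Stirling's formula and Pinsker's inequality. Otherwise the bound $e^{-nD(P\|Q_Y)}$ is exponentially small and absorbs the polynomial factor. Together with (10), this gives

$$
A\le Ce^{2j-ch_1^2}\,v_\theta. \tag{13}
$$

*Bound on $B$.* Group the observations by $\hat{\boldsymbol x}=\varphi(\boldsymbol y)$. Only the codewords counted in (9) occur. The row deficits in (R1) and the inequality $nT_{\hat X}(\mathcal S^c)\ge z_2^2$ give

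$$
Q_Y^n(\boldsymbol y)e^{s}=e^{-nR}W^n(\boldsymbol y|\hat{\boldsymbol x})\le e^{-nR}e^{-ch_2^2}\,\tilde W^n(\boldsymbol y|\hat{\boldsymbol x}).
$$

For each of these codewords,

$$
\tilde W^n\big(\{t\le s\le t+1,\ z_3\ge h_3\}\,\big|\,\hat{\boldsymbol x}\big)\le Cj\,n^{-1/2}e^{-ch_3^2}. \tag{14}
$$

If $j\le\epsilon_0\sqrt n$ for a small constant $\epsilon_0$, then $s$ has variance at least $cn$ by (4), and (14) is Lemma 1(i). If $j>\epsilon_0\sqrt n$, Hoeffding's inequality alone gives (14). Summing over the codewords yields

$$
B\le Cj\,e^{\,j-c(h_2^2+h_3^2)}\,n^{-1/2}u_\theta. \tag{15}
$$

*Bound on $\psi$.* We have

$$
\psi(T)\le\sum_{l\ge0}e^{-\lambda l}\,\mathbb P\{n\Delta-l-1\le S\le n\Delta-l\}.
$$

Use (R3) and the same two cases for $j$. Each probability is then at most $Cjn^{-1/2}$. If $l+1\le z_4\sqrt n/2$, the event forces $|S-\mathbb ES|\ge z_4\sqrt n/2$, which gives the extra factor $e^{-cz_4^2}$. The remaining weights sum to at most $Ce^{-\lambda z_4\sqrt n/2}\le Ce^{-cz_4^2}$, because $z_4\le\sqrt n$. Hence, on $\mathcal A$,

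$$
\psi(T^{\boldsymbol y})\le Cj\,n^{-1/2}e^{-ch_4^2}. \tag{16}
$$

Combine (12), (13), (15) and (16), recalling that $\rho$ and $1-\rho$ are at least $\delta$. The piece $\mathcal A$ contributes to (3) at most

$$
Cj^2e^{2j-c(j-1)^2}\;u_\theta^\rho\,v_\theta^{1-\rho}\,n^{-(1+\rho)/2}.
$$

The sum over the four pieces and all $j$ converges. This proves Theorem 1(b).

## V. Smooth Families and Hamming Distortion

### A. Proof of Theorem 2

Apply the constant rank theorem to $Q$, and then to $Q_Y$. Near each point there are coordinates $(t_1,t_2,t_3)$, of dimensions $r_Y$, $k_{\rm e}$ and $k-r$, with two properties. The marginal $Q_Y$ is a bi-Lipschitz function of $t_1$ alone, and $Q$ is a bi-Lipschitz function of $(t_1,t_2)$ alone. In another chart, $q$ is a bi-Lipschitz function of $k_{\rm d}$ coordinates.

Covering $\Theta$ by finitely many such charts gives the following facts, with constants now depending on the family.

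1. On $\Theta$, the index $\beta$ takes $O(n^{k_{\rm d}/2})$ values and $\eta$ takes $O(n^{r_Y/2})$ values. For each $\eta$, the index $\alpha$ takes $O(n^{k_{\rm e}/2})$ values.
2. The subset of $\Theta$ with a given $\beta$ has volume $O(n^{-k_{\rm d}/2})$. The subset with a given $\alpha$ has volume $O(n^{-r/2})$.

By the first fact, the uniform allocation has $u_\theta\ge cn^{-k_{\rm d}/2}$ and $v_\theta\ge cn^{-k_{\rm e}/2}$. Theorem 1(a) gives part (a).

For any allocation, the two facts imply

$$
\int_\Theta u_{\theta_t}\,dt\le Cn^{-k_{\rm d}/2},\qquad \int_\Theta v_{\theta_t}\,dt\le Cn^{-r/2}n^{r_Y/2}=Cn^{-k_{\rm e}/2}.
$$

By Theorem 1(b) and the weighted arithmetic–geometric mean inequality,

$$
n^{\kappa(t)}\,\Gamma(\varphi,\theta_t)\le C\big(n^{k_{\rm d}/2}u_{\theta_t}+n^{k_{\rm e}/2}v_{\theta_t}\big).
$$

Integration gives part (b).

### B. Proof of Theorem 3

*Part (a).* Let $\mathcal M_{\mathcal S}$ be the set of pmfs with support $\mathcal Y\times\mathcal S$ and $I(Q)=R$. At each such $Q$, the derivative of $I$ is nonzero in some direction that preserves both marginals. Otherwise $\ln Q$ would be a sum of a function of $y$ and a function of $\hat x$, forcing $I(Q)=0$.

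Hence $\mathcal M_{\mathcal S}$ is a manifold of dimension $J|\mathcal S|-2$, and both marginal maps are submersions on it. It has

$$
k_{\rm d}=|\mathcal S|-1,\qquad k_{\rm e}=J(|\mathcal S|-1)-1.
$$

The pmfs of $\delta$-regular instances lie in compact subsets of these finitely many manifolds. The first counting fact in Section V-A therefore applies. The uniform allocation proves (a), since $|\mathcal S|\le K$.

*Part (b).* We first show that $(Q,\lambda,\rho)$ depends analytically on $P_{XY}$ near $P^0_{XY}$. For $Q$ of full support, (R1) and (R2) say exactly that $(Q,\lambda,\rho)$ is a critical point of

$$
-\langle Q,\ln G\rangle-\lambda\Delta-(1-\rho)H_Q(Y)-\rho H_Q(Y|\hat X)-\rho R,
$$

with $Q$ ranging over the simplex.

Let $(\dot Q,\dot\lambda,\dot\rho)$ be a null vector of the Hessian, where $\sum\dot Q=0$. The equations for $\lambda$ and $\rho$ read

$$
\langle\dot Q,m\rangle=\langle Q,\sigma^2\rangle\dot\lambda,\qquad\langle\dot Q,\imath\rangle=0.
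$$

Pairing the equation for $Q$ with $\dot Q$ then gives

$$
(1-\rho)\sum\frac{\dot Q_Y^2}{Q_Y}+\rho\sum\frac{(\dot Q-\dot qW)^2}{Q}+\langle Q,\sigma^2\rangle\dot\lambda^2=0 .
$$

Thus $\dot\lambda=0$, $\dot Q_Y=0$, $\dot Q=\dot qW$ and $\langle\dot Q,m\rangle=0$. By (R4), $\dot Q=0$. The equation for $Q$ now says that $\dot\rho\,\imath$ is constant, so $\dot\rho=0$.

The analytic implicit function theorem gives a connected neighborhood $\mathcal O$ on which the parameters are analytic. After shrinking it, all its sources are $\delta$-regular for a common $\delta$.

We next find the rank of $P_{XY}\mapsto Q$. With $\tau=e^{-\lambda}$, Hamming distortion gives

$$
G(y,\hat x)=\tau P_Y(y)+(1-\tau)P_{XY}(\hat x,y),\qquad \sum_{\hat x}G(y,\hat x)=\big(1+(K-1)\tau\big)P_Y(y).
$$

By (R1) and normalization, $P_{XY}$ is therefore a smooth function of $(Q,\tau,\rho)$. Since $1-m(y,\hat x)=P_{XY}(\hat x,y)/G(y,\hat x)$, the constraint $\langle Q,m\rangle=\Delta$ becomes

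$$
\sum_{y,\hat x,x'}Q(y,\hat x)\left(\frac{W(y|x')}{W(y|\hat x)}\right)^{\rho}=\frac{\big(1+(K-1)\tau\big)\big(\Delta+(1-\Delta)\tau\big)}{\tau}. \tag{17}
$$

The map $P_{XY}\mapsto Q$ sends a set of dimension $JK-1$ into $\mathcal M_{\hat{\mathcal X}}$, which has dimension $JK-2$. By analyticity, it attains its maximal rank outside a relatively closed null set.

Suppose that this rank were below $JK-2$. Some fiber would then contain a manifold of dimension at least two. On that fiber $P_{XY}$ is a smooth function of $(\tau,\rho)$, so $(\tau,\rho)$ would cover an open subset of the plane. This contradicts (17): for fixed $Q$, its left side depends only on $\rho$, while its right side is not constant on any interval of $\tau$.

Outside the null set, the map is thus a submersion onto $\mathcal M_{\hat{\mathcal X}}$. Hence $k_{\rm d}=K-1$, $k_{\rm e}=J(K-1)-1$ and $\kappa=\kappa^*$. Apply Theorem 2(b) and Markov's inequality on compact sets that exhaust the complement of the null set. This proves (b).

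*Part (c).* First let $J=K$. Take $X$ uniform, and let $Y$ be its output through a $K$-ary symmetric channel with error probability $\nu\in(0,1-1/K)$. Then $\Delta_{\min}=\nu$.

Let $Q$ have uniform marginals and a symmetric channel $W$, whose diagonal entry $W_=$ exceeds its off-diagonal entry $W_{\ne}$, with $I(Q)=R$. The matrix $W$ is positive and invertible, so (R4) holds. The matrix $G$ also takes two values, $G_=>G_{\ne}$. Thus (R1) holds with

$$
\rho=\frac{\ln(G_=/G_{\ne})}{\ln(W_=/W_{\ne})},
$$

which lies in $(0,1)$ for small $\lambda>0$. Condition (R3) holds because $P_{XY}$ is positive.

Set $\Delta=\langle Q,m\rangle$. As $\lambda\downarrow0$, this increases strictly to the distortion-rate value at $R$, which exceeds $\nu$. Every small $\lambda>0$ therefore gives the required instance.

For $J>K$, split one output letter at random into several, independently of $X$. This multiplies the corresponding entries of $G$, $Q_Y$ and $W$ by the same splitting probabilities, and preserves all the conditions. ∎

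**Remark 1.** In the symmetric example, $Q$ does not depend on $\nu$ or $\Delta$. On compact regular parts of that two-parameter family, $\kappa=0$ and universality costs only a constant factor. Allowing arbitrarily small asymmetric perturbations raises the price to $\kappa^*$.

## VI. Concluding Remarks

The strong converse exponent of [1] can be attained without knowing the source, given a randomized encoder. On uniformly regular classes, the remaining loss is governed by two budgets, weighted by $\rho$ and $1-\rho$. For smooth families of constant rank, this gives the exact power (2).

Our sharp bounds do not cover the parts of the exponent with slope $0$ or $-1$, degenerate optimizers, or noiseless observations. For these we have proved only Proposition 1. We also have not determined the multiplicative constants.
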